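\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=90pt]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{deff}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{con}{Condition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gall}{\mathcal G_{\mathrm{all}}}
\newcommand{\Gord}{\mathcal G_{\mathrm{ord}}}

\begin{document}

\title{Sharp Resolution Limits of Available-Case Scores\\ for Binary Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With incomplete data, selecting a Bayesian network by the node-average log-likelihood (NAL) requires a penalty of larger order than $n^{-1/2}$. We determine whether a different score can avoid this scale. The variables are binary and fixed in number, values are missing completely at random with every pattern possible, and scores are not randomized. A score is judged by the smallest likelihood gap $\gamma_n$, between the true graph and its non-equivalent competitors of no greater complexity, at which it is uniformly consistent.

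An available-case score is a sum of arbitrary functions, each of one available-case table of variables within a node's family. With five or more nodes in unknown order, a uniformly consistent score of this kind exists if and only if $\sqrt n\,\gamma_n\to\infty$, even when every state has at least half its uniform probability. Thus NAL is rate optimal in this class. With a known order and state probabilities bounded below, it is not: a new available-case score needs only $n\gamma_n\to\infty$, which is sharp. For general decomposable scores on three or more nodes, with state probabilities at least $\tau_n\le1/2$ times uniform, the sharp threshold is $\min\{n^{-1/2},(n\tau_n)^{-1}\}$, whether or not the order is known.
\end{abstract}

\noindent{\bf AMS subject classifications:} Primary 62F12; secondary 62C20, 62H22.

\noindent{\bf Keywords:} Bayesian networks, decomposable scores, available case analysis, missing completely at random, lower bounds.

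\tableofcontents

\section{Introduction}

Score-based learning of Bayesian networks owes much of its practicality to decomposability. The score of a graph is a sum of terms, one for each node and its parents, and these can be computed once and passed to a search algorithm. The same organization suggests a simple treatment of missing values, which is to compute each term from the records in which its own variables are observed. Different terms then rest on different subsamples.

With complete data, the Bayesian Information Criterion (BIC) subtracts $\log(n)/(2n)$ per parameter from the average log-likelihood and is consistent \cite{schwarz,haughton}. Balov \cite{balov} studied the available-case analogue
$$
S(G|D_n)=l(G|D_n)-\lambda_n h(G),
$$
where $l$ is the node-average log-likelihood (NAL) and $h$ measures complexity. He showed that under values missing completely at random (MCAR), consistency in general requires $\sqrt n\,\lambda_n\to\infty$, which excludes BIC. Bodewes and Scutari \cite{bodewes} extended this to conditional Gaussian networks. So heavy a penalty suppresses every edge whose contribution to the likelihood is $O(n^{-1/2})$. A likelihood gap $\gamma$ then costs order $\gamma^{-2}$ records instead of $\gamma^{-1}$.

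Both necessity results concern one statistic. They leave open the possibility that some other function of the same counts does better, for instance a rescaled Bayesian score, a transformed likelihood, or a score that tests each parent and vetoes the redundant ones. We know of no earlier lower bound that covers all such choices. The usual testing arguments cannot supply one for distributions bounded away from zero, because the tables, taken together, do contain enough information to resolve gaps of order $1/n$.

We give three answers, all for a fixed number of binary nodes, non-randomized scores, and MCAR mechanisms that give every pattern positive probability. The first is the main one. When there are at least five nodes and their order is unknown, no score that adds up functions of single available-case tables improves on the scale $n^{-1/2}$ in the worst case. The functions may depend on $n$ and on the whole graph, and need not be bounded or smooth. The proof uses about $n^{1/4}$ networks arranged around a circle, all close to the uniform distribution. Second, when the order is known, as in the experiments of \cite{balov}, and the state probabilities are bounded below, we construct a score of the same kind that reaches the optimal scale $1/n$. Third, we find the exact threshold for decomposable scores that may combine several tables within a family. It moves from $1/n$ to $n^{-1/2}$ as the smallest state probability decreases from a constant to $n^{-1/2}$.

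Several ingredients have precedents. Refuting an additive rule by two lists of objects that use the same components is the cancellation argument of measurement theory \cite{kps,scott}; we need a version for noisy components. Our networks lie near distributions with two sparsest graphs, a form of non-identifiability discussed in \cite{raskutti}. The upper bound in the third result rebuilds all tables from one set of estimated moments. Common coefficients of this kind are used for private data release in \cite{barak}. Liu and Chen \cite{liuchen}, working with batched marginal tables, showed that common moments give a likelihood error quadratic in the cell error at a fixed positive distribution. We adapt their argument and add the dependence on the smallest probability and the matching lower bound. They also use a local limit estimate similar to our Lemma \ref{lem:spread}. Finally, three-node examples separate the sample sizes $\gamma^{-1}$ and $\gamma^{-2}$ for trees in \cite{bgpv}, where the data are complete and the slower rate comes from misspecification.

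Section \ref{sec:form} fixes the notation. Section \ref{sec:scores} defines the gap, the two classes of scores and the scores that attain our bounds. The theorems are stated in Section \ref{sec:main}, and the networks behind the lower bounds are described in Section \ref{sec:examples}. Section \ref{sec:final} lists open questions, and Section \ref{sec:proofs} contains the proofs.

\section{Problem formulation and motivation}\label{sec:form}

\subsection{Basic definitions}

Let ${\bf X}=(X_1,\dots,X_N)$ take values in $\{-1,1\}^N$, with $N$ fixed, and put $V=\{1,\dots,N\}$. The margin of a distribution $P$ on $F\subseteq V$ is $P_F$. In a directed acyclic graph (DAG) $G$ on $V$, node $i$ has parent set $Pa_i$ and family $Fa_i=Pa_i\cup\{i\}$. We write $\mathcal F(G)$ for the collection of all non-empty subsets of families of $G$. The complexity of $G$ is its number of parameters, $df(G)=\sum_i2^{|Pa_i|}<2^N$.

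A distribution is Markov to $G$ if it factorizes according to $G$. Two DAGs are equivalent, $G\cong G'$, if they have the same Markov distributions. This happens exactly when they have the same skeleton and v-structures \cite{verma}, and it implies $df(G)=df(G')$ \cite{chickering}. We consider two search spaces: the set $\Gall$ of all DAGs, and the set $\Gord$ of DAGs with $Pa_i\subseteq\{1,\dots,i-1\}$ for all $i$.

For positive $P$ let $P_G(x)=\prod_iP(x_i|x_{Pa_i})$. With $H$ denoting entropy and $\KL$ the Kullback--Leibler divergence, the likelihood lost by using $G$ is
\begin{equation}\label{eq:loss}
L(G|P)\equiv\KL(P\|P_G)=\sum_{i=1}^NH_P(X_i|X_{Pa_i})-H_P({\bf X}).
\end{equation}
It is also the minimum of $\KL(P\|Q)$ over all $Q$ Markov to $G$.

\subsection{Available-case tables and NAL}

The sample $D_n$ consists of $n$ independent records $(O,X_O)$, where ${\bf X}\sim P$ and $O\subseteq V$ is the set of observed nodes. The following is assumed throughout.

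\begin{con}\label{con:mcar}
The set $O$ is independent of ${\bf X}$, and its distribution $\pi$ is fixed and gives positive probability to every subset of $V$.
\end{con}

The condition holds for almost all MCAR distributions. It holds in particular when values are deleted independently at any rate in $(0,1)$. All constants below may depend on $N$ and $\pi$.

For non-empty $F\subseteq V$, the available-case table $T_F$ has entries
$$
T_F(x_F)=\#\{\text{records with }F\subseteq O\text{ and }X_F=x_F\}.
$$
Let $n_F$ be its total and $\hat p_F=T_F/n_F$. Then $ET_F=n\beta_FP_F$, where $\beta_F=\Pr(F\subseteq O)>0$. The NAL of \cite{balov} is
$$
l(G|D_n)=-\sum_{i=1}^NH_{\hat p_{Fa_i}}(X_i|X_{Pa_i}).
$$
Here and below, a term of a score that is undefined on a given sample is set to zero.

With complete data the tables $\hat p_F$ are margins of one distribution, and first-order errors cancel when two well-fitting graphs are compared. With missing values they are not, and errors of order $n^{-1/2}$ remain. Our question is whether the cancellation can be restored by replacing the conditional entropy with something else.

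\section{Scoring functions and model selection}\label{sec:scores}

\subsection{Identifiability with a gap}

An arbitrary score has no penalty parameter, so we compare scores by the gaps they can resolve. A \emph{rival} of $G_0$ is a DAG $G\not\cong G_0$ with $df(G)\le df(G_0)$.

\begin{deff}\label{def:class}
For a set of DAGs $\mathcal G$ and $\gamma,\tau>0$, the class $\mathcal P(\mathcal G,\gamma,\tau)$ consists of the pairs $(G_0,P)$ such that $G_0\in\mathcal G$, $P$ is Markov to $G_0$, $\min_xP(x)\ge2^{-N}\tau$, and $L(G|P)\ge\gamma$ for every rival $G\in\mathcal G$ of $G_0$.
\end{deff}

Thus $\gamma$ is a lower bound on the amount by which the population NAL of $G_0$ exceeds that of each rival. A score \emph{errs} on a sample if some maximizer of $S(\cdot|D_n)$ over $\mathcal G$ is not equivalent to $G_0$. A fixed priority for breaking ties can be built into a score by adding small constants.

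\begin{deff}
A sequence of scores \emph{resolves} $(\gamma_n,\tau_n)$ in $\mathcal G$ if its probability of error tends to zero uniformly over $\mathcal P(\mathcal G,\gamma_n,\tau_n)$.
\end{deff}

\subsection{Two classes of scoring functions}

\begin{deff}\label{def:scores}
An \emph{available-case score} has the form
\begin{equation}\label{eq:ac}
S(G|D_n)=\sum_{F\in\mathcal F(G)}\phi_{n,G,F}(T_F).
\end{equation}
A \emph{decomposable score} has the form
\begin{equation}\label{eq:dec}
S(G|D_n)=\sum_{i=1}^Ns_{n,G,i}\big((T_F)_{\emptyset\ne F\subseteq Fa_i}\big).
\end{equation}
The functions $\phi$ and $s$ are arbitrary non-random real functions. They may be chosen with knowledge of $\pi$, $\gamma_n$ and $\tau_n$.
\end{deff}

The class \eqref{eq:ac} contains NAL with any penalty, including the node-specific penalties of \cite{balov}. It contains BIC and the Bayesian Dirichlet scores evaluated on available cases, with any rescaling by $n_F$ and any graph prior. It also contains the variant of NAL that estimates the entropy of each parent set from that set's own table.

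The class \eqref{eq:dec} is larger. Given $n$, the tables $(T_F)_{F\subseteq A}$ determine, by inclusion--exclusion, the columns $A$ of the sample up to the order of the records. Hence \eqref{eq:dec} covers every score that ignores the order of the records and whose local terms use only the columns of one family, for example by running EM within the family. Neither class covers the full observed-data likelihood, complete-case analysis, or searches that rescore neighbouring graphs on a common subsample \cite{liuconst}.

\subsection{Two alternatives to NAL}

The first alternative is an available-case score for $\Gord$. Fix $\tau\in(0,1]$ and put
$$
p_*=2^{-N}\tau,\qquad\Gamma=4p_*^{-1/2},\qquad\eta=\Gamma^{-2N}/8 .
$$
Let $p$ be a positive distribution of $(X_i,X_A)$. For $B\subseteq A$ write $f_B=E_p(X_i|X_B)$, and let $\|\cdot\|$ be the norm of $L^2(p)$. Define
\begin{equation}\label{eq:rho}
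m_k(A)=\min_{B\subseteq A,\ |B|\le k}\Gamma^{|B|}\,\|f_A-f_B\|,\qquad
\rho_i(A|p)=\sum_{k=0}^N\eta^km_k(A).
\end{equation}
The term $m_k$ rewards a parent set whose regression function cannot be imitated by $k$ of its members. The \emph{residual score} is
\begin{equation}\label{eq:resid}
S_{\rm res}(G|D_n)=\sum_{i=1}^N\rho_i(Pa_i|\hat p_{Fa_i})-\lambda_n\,df(G).
\end{equation}
The likelihood of a wrong parent set falls short by the square of its regression error. The point of \eqref{eq:rho} is that it falls short by the first power, while still being Lipschitz in the table.

\begin{pro}\label{pro:margin}
Let $\min_xP(x)\ge p_*$, let $J=\{1,\dots,i-1\}$ and $A\subseteq J$, and put $\Delta=\|f_J-f_A\|$, computed under $P$. Then
$$
\rho_i(J|P)-\rho_i(A|P)\ge\eta^N\Delta,
$$
and the left-hand side is zero when $\Delta=0$. Moreover, $p\mapsto\rho_i(A|p)$ is Lipschitz on the tables whose entries are all at least $p_*/2$.
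\end{pro}

The second alternative follows \cite{barak,liuchen}. Let $\hat\mu_\emptyset=1$, let $\hat\mu_F$ be the mean of $\prod_{i\in F}X_i$ under $\hat p_F$, and set
$$
\tilde p_A(x_A)=2^{-|A|}\sum_{F\subseteq A}\hat\mu_F\prod_{i\in F}x_i .
$$
These tables are the margins of the single signed measure $\tilde p_V$. The \emph{moment score}
\begin{equation}\label{eq:moment}
S_{\rm mom}(G|D_n)=-\sum_{i=1}^NH_{\tilde p_{Fa_i}}(X_i|X_{Pa_i})-\lambda_n\,df(G)
\end{equation}
is decomposable, but each of its terms combines several tables non-linearly.

All our upper bounds are checked with the following criterion.

\begin{pro}\label{pro:crit}
Let $\Lambda(G)$ be statistics such that, uniformly over $\mathcal P(\mathcal G,\gamma_n,\tau_n)$,
$$
\Lambda(G)-\Lambda(G_0)\le-d(G)+O_p(a_n)\qquad(G\in\mathcal G),
$$
where $d(G)\ge0$ for all $G$ and $d(G)\ge b_n$ for rivals of $G_0$. If $a_n=o(\lambda_n)$ and $\lambda_n=o(b_n)$, then $\Lambda(G)-\lambda_ndf(G)$ resolves $(\gamma_n,\tau_n)$ in $\mathcal G$.
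\end{pro}

\section{Uniform estimation consistency}\label{sec:main}

In this section $0<\gamma_n\to0$ and $0<\tau_n\le1/2$, and Condition \ref{con:mcar} holds. The main result is that without a node order, no available-case score has a better rate than NAL.

\begin{thm}\label{th:main}
Let $N\ge5$ and let the search space be $\Gall$.
\begin{enumerate}
\item[(i)] If $\sqrt n\,\lambda_n\to\infty$ and $\lambda_n=o(\gamma_n)$, then $l(G|D_n)-\lambda_ndf(G)$ resolves $(\gamma_n,\tau_n)$.
\item[(ii)] For every $K>0$ there are $\kappa>0$ and $n_0$ such that, for $n\ge n_0$, every available-case score errs with probability at least $\kappa$ on some member of $\mathcal P(\Gall,K/\sqrt n,1/2)$.
\end{enumerate}
Hence some available-case score resolves $(\gamma_n,\tau_n)$ if and only if $\sqrt n\,\gamma_n\to\infty$.
\end{thm}

Part (i) holds for any $N$ and any search space. Part (ii) compares only two DAGs, both of in-degree three, so it also holds when the in-degree is restricted to at most three. The bad distribution can be taken faithful to its graph. Indeed, for fixed $n$ the error probability and the losses \eqref{eq:loss} are continuous in the conditional probability tables, and faithful tables are dense \cite{meek}. It suffices to apply (ii) with $2K$ and perturb the example, which meets the bound on state probabilities strictly.

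A known order changes the answer.

\begin{thm}\label{th:order}
Let $N\ge3$, let the search space be $\Gord$, and let $\tau\in(0,1/2]$ be fixed. Some available-case score resolves $(\gamma_n,\tau)$ if and only if $n\gamma_n\to\infty$. The residual score \eqref{eq:resid} does so whenever $\sqrt n\,\lambda_n\to\infty$ and $\lambda_n=o(\sqrt{\gamma_n})$.
\end{thm}

The residual score uses the same counts as NAL and has the same lower limit on its penalty. It gains because the penalty competes with $\sqrt{\gamma_n}$ instead of $\gamma_n$. Its constants are very large, and we do not propose it for use at moderate sample sizes.

The last result covers all decomposable scores.

\begin{thm}\label{th:dec}
Let $N\ge3$ and let the search space be $\Gall$ or $\Gord$. Some decomposable score resolves $(\gamma_n,\tau_n)$ if and only if
$$
\gamma_n\max\{\sqrt n,\ n\tau_n\}\to\infty .
$$
In that case it suffices to use, for each $n$, either NAL or the moment score \eqref{eq:moment}, with a suitable penalty.
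\end{thm}

The scale $n^{-1/2}$ of \cite{balov} therefore has two separate causes. When states of probability $O(n^{-1/2})$ are allowed, the tables within the competing families lack the information to do better, and NAL is rate optimal among all decomposable scores. When all states have probability bounded below, the information is present. It can then be extracted by adding functions of single tables if the order is known, but not if the order is unknown and $N\ge5$.

\section{Least favourable networks}\label{sec:examples}

\subsection{A circle of 5-node networks}

Call the five variables $C,X_1,X_2,Y_1,Y_2$. In the DAG $G_1$, the nodes $C,X_1,X_2$ have no parents and are the parents of both $Y_1$ and $Y_2$. The DAG $G_2$ is obtained by exchanging the roles of $X$ and $Y$. Both have complexity $19$. Every edge lies in a v-structure, so each of the two DAGs is alone in its equivalence class.

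Let $u,v,t\in\mathbb R^2$ have Euclidean norm at most $1/5$, with coordinates indexed by the value $c=\pm$ of $C$. Put $\omega_+=1/20$, $\omega_-=1/40$ and
$$
W_c=\begin{pmatrix}w_{11}&w_{12}\\ w_{21}&w_{22}\end{pmatrix}
=\omega_c\begin{pmatrix}e^{u_c}&e^{t_c}\\-1&e^{v_c}\end{pmatrix}.
$$
For $x=(x_1,x_2)^T$ and $y=(y_1,y_2)^T$ define
\begin{equation}\label{eq:R}
R_{u,v,t}(c,x,y)=2^{-5}\big\{1+y^TW_cx+(w_{11}w_{22}+w_{12}w_{21})\,x_1x_2y_1y_2\big\}.
\end{equation}
The entries of $W_c$ are smaller than $1/16$ in absolute value, so this is a distribution with $2^5R_{u,v,t}>1/2$. We shall see that it is Markov to $G_1$ when the rows of each $W_c$ are orthogonal, that is, when $t=u-v$. It is Markov to $G_2$ when the columns are orthogonal, that is, when $t=v-u$.

Take the vertices and sides of a regular $M$-gon, with indices modulo $M$,
$$
z_j=\tfrac1{10}\big(\cos(2\pi j/M),\ \sin(2\pi j/M)\big),\qquad t_j=z_{j+1}-z_j,
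$$
and set
$$
P^j=R_{z_{j+1},\,z_j,\,t_j},\qquad Q^j=R_{z_j,\,z_{j+1},\,t_j}.
$$

\begin{pro}\label{pro:circle}
There are absolute constants $\delta_0,K_0,M_0>0$ such that the following hold for $M\ge M_0$.
\begin{enumerate}
\item[(i)] All pairs $(G_1,P^j)$ and $(G_2,Q^j)$ belong to $\mathcal P(\Gall,\delta_0/M^2,1/2)$.
\item[(ii)] For every $F\in\mathcal F(G_1)\cup\mathcal F(G_2)$ there is $s_F\in\{-1,1\}$ such that
$$
\|P^j_F-Q^{j+s_F}_F\|_\infty\le K_0/M^2\qquad\text{for all }j .
$$
\end{enumerate}
\end{pro}

For $M$ of order $n^{1/4}$, each table thus runs through the same list of values under the two graphs, up to sampling error. The lists are shifted forwards for some tables and backwards for others. A procedure that compares tables can detect the shift, but a sum of separate terms has the same total around the circle either way.

\subsection{A 3-node network}

For $0<\epsilon\le2/3$ and $0<\theta\le1/4$ let
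\begin{equation}\label{eq:three}
\begin{split}
P(x)&=\tfrac18\{1+(1-\epsilon)x_1x_2\}(1+\theta x_1x_3),\\
Q(x)&=\tfrac18\{1+(1-\epsilon)x_1x_2\}(1+\theta x_2x_3).
\end{split}
\end{equation}
They are Markov to $G_3:X_2\leftarrow X_1\to X_3$ and $G_4:X_1\to X_2\to X_3$, respectively. Both graphs are in $\Gord$.

\begin{pro}\label{pro:three}
The pairs $(G_3,P)$ and $(G_4,Q)$ belong to $\mathcal P(\Gall,\epsilon\theta^2/2,3\epsilon/4)$.
\end{pro}

The two-variable margins of $P$ and $Q$ differ by $O(\epsilon\theta)$. Their tables cannot be told apart reliably when $\epsilon\theta=O(n^{-1/2})$, and this gives the lower bound in Theorem \ref{th:dec}.

\section{Conclusion}\label{sec:final}

For binary networks of fixed size under Condition \ref{con:mcar}, we have found how far a change of score can improve on NAL. With at least five nodes in unknown order, no available-case score improves its rate. With a known order, or with terms that combine several tables, gaps of any order larger than $1/n$ can be resolved, provided the state probabilities are bounded below.

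Theorem \ref{th:main} is a worst-case statement about non-randomized scores. It finds one bad network among order $n^{1/4}$, and these networks are close to unfaithful ones. If the terms of a score may share a random seed, averaging over the networks gives only an error probability of order at least $n^{-1/4}$, and we do not know the threshold for such scores. We also leave open whether four binary nodes suffice, and what the threshold of available-case scores is when the order is known and $n^{-1/2}\ll\tau_n\ll1$.

\section{Proofs}\label{sec:proofs}

We first prove the propositions of Sections \ref{sec:scores} and \ref{sec:examples}, and then the theorems.

\begin{proof}[{\bf Proof of Proposition \ref{pro:margin}}]
Write $f=f_J$ and $g(B)=\|f-f_B\|$ for $B\subseteq J$, so that $\Delta=g(A)$. Conditional expectations are orthogonal projections, hence
\begin{equation}\label{eq:pyth}
\|f_A-f_B\|^2=g(B)^2-\Delta^2\qquad(B\subseteq A).
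\end{equation}
We also have
\begin{equation}\label{eq:inter}
g(A\cap B)\le\tfrac12\Gamma\{g(A)+g(B)\}\qquad(B\subseteq J).
\end{equation}
To see this, let $x^B$ be $x$ with the coordinates outside $B$ set to $1$. Since $f_B(x)=f_B(x^B)$,
$$
|f(x)-f(x^B)|\le2\|f-f_B\|_\infty\le2p_*^{-1/2}g(B)=\tfrac12\Gamma g(B).
$$
Applying the same bound for $A$ at the point $x^B$ shows that $|f(x)-f(x^{A\cap B})|$ is at most the right-hand side of \eqref{eq:inter}. As $f_{A\cap B}$ is the best approximation of $f$ by a function of $x_{A\cap B}$, \eqref{eq:inter} follows.

Let $\mu_k=m_k(J)=\Gamma^{|B_k|}g(B_k)$, where $B_k$ attains the minimum in \eqref{eq:rho}. If $B_k\not\subseteq A$, then $A\cap B_k$ has fewer elements than $B_k$. Minimality and \eqref{eq:inter} give
$$
\Gamma g(B_k)\le g(A\cap B_k)\le\tfrac12\Gamma\{\Delta+g(B_k)\}.
$$
So $g(B_k)\le\Delta$, and therefore
\begin{equation}\label{eq:exit}
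B_k\not\subseteq A\quad\Longrightarrow\quad g(A\cap B_k)\le\Gamma\Delta .
\end{equation}

Suppose $\Delta=0$. By \eqref{eq:pyth}, $m_k(A)\ge\mu_k$, with equality if $B_k\subseteq A$. If $B_k\not\subseteq A$, then \eqref{eq:exit} gives $m_k(A)=0$, and equality holds again. Thus $\rho_i(A|P)=\rho_i(J|P)$.

Suppose $\Delta>0$. Every $B\subseteq A$ has $g(B)\ge\Delta$, while $g(B_N)=0$. So there is a least $k$ with $B_k\not\subseteq A$, and $k\ge1$ because $B_0=\emptyset$. For $j<k$, \eqref{eq:pyth} gives
$$
m_j(A)\le\mu_j\sqrt{1-\Delta^2/g(B_j)^2}\le\mu_j .
$$
The set $A\cap B_k$ has at most $k-1$ elements, so by \eqref{eq:exit},
$$
\Delta\le g(B_{k-1})\le\mu_{k-1}\le\Gamma^{k-1}g(A\cap B_k)\le\Gamma^N\Delta .
$$
Consequently $m_{k-1}(A)\le(1-\Gamma^{-2N}/2)\mu_{k-1}=(1-4\eta)\mu_{k-1}$. For $j\ge k$ we use $m_j(A)\le m_{k-1}(A)\le\mu_{k-1}$ and $\mu_j\ge0$. Summing,
$$
\rho_i(J|P)-\rho_i(A|P)\ge4\eta^k\mu_{k-1}-\frac{\eta^k}{1-\eta}\,\mu_{k-1}\ge2\eta^k\mu_{k-1}\ge\eta^N\Delta .
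$$

Finally, $\|f_A-f_B\|$ is the Euclidean norm of the vector with coordinates $\sqrt{p(x_A)}\,\{f_A(x_A)-f_B(x_B)\}$. This vector is a smooth function of $p$ on the compact convex set of tables with entries at least $p_*/2$. Norms, finite minima and sums preserve the Lipschitz property.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:crit}}]
If $df(G)>df(G_0)$, the score of $G$ minus that of $G_0$ is at most $O_p(a_n)-\lambda_n$. If $G$ is a rival, it is at most $O_p(a_n)-b_n+2^N\lambda_n$. Both bounds are negative with probability tending to one uniformly, and there are finitely many DAGs.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:circle}}]
The sides of the polygon satisfy, for $M\ge3$,
\begin{equation}\label{eq:polygon}
|t_j|=\tfrac15\sin(\pi/M)\ge\frac2{5M},\qquad
|t_{j+1}-t_j|=\tfrac25\sin^2(\pi/M)\le\frac4{M^2}.
\end{equation}
Summing \eqref{eq:R} over one of $x_1,x_2,y_1,y_2$ removes the monomials that contain it.

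\medskip\noindent{\bf Part (ii).}
Every family of $G_1$ or $G_2$ omits one of $X_1,X_2,Y_1,Y_2$. If $F$ omits $X_2$ or $Y_2$, the margin of $R_{u,v,t}$ on $F$ is a Lipschitz function of $(u,t)$ alone. This pair equals $(z_{j+1},t_j)$ for $P^j$ and $(z_{j+1},t_{j+1})$ for $Q^{j+1}$, so we take $s_F=1$. Otherwise $F$ omits $X_1$ or $Y_1$, and the margin is a Lipschitz function of $(v,t)$ alone. This pair equals $(z_j,t_j)$ for $P^j$ and $(z_j,t_{j-1})$ for $Q^{j-1}$, so we take $s_F=-1$. In both cases \eqref{eq:polygon} gives the claim.

\medskip\noindent{\bf Part (i), comparison of $G_1$ and $G_2$.}
Under $R=R_{u,v,t}$, both $(C,X_1,X_2)$ and $(C,Y_1,Y_2)$ are uniform. Also $E(Y_i|c,x)=(W_cx)_i$ and $E(X_i|c,y)=(W_c^Ty)_i$. Multiplying out,
\begin{align*}
R_{G_1}&=2^{-5}\prod_{i=1}^2\{1+y_i(W_cx)_i\}=R+2^{-5}r_c\,y_1y_2,
& r_c&=\omega_c^2(e^{t_c+v_c}-e^{u_c}),\\
R_{G_2}&=2^{-5}\prod_{i=1}^2\{1+x_i(W_c^Ty)_i\}=R+2^{-5}q_c\,x_1x_2,
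& q_c&=\omega_c^2(e^{t_c+u_c}-e^{v_c}).
\end{align*}
For $P^j$ we have $u=v+t$. Hence $r_c=0$, and $P^j$ is Markov to $G_1$. Moreover $q_c=\omega_c^2e^{v_c}(e^{2t_c}-1)$, so $|q_c|$ is at least a constant times $|t_c|$. By Pinsker's inequality and \eqref{eq:polygon},
$$
L(G_2|P^j)\ge\tfrac12\|P^j-P^j_{G_2}\|_1^2=\tfrac18(|q_+|+|q_-|)^2\ge\delta_0/M^2
$$
for an absolute $\delta_0>0$. In the same way, $Q^j$ is Markov to $G_2$ and $L(G_1|Q^j)\ge\delta_0/M^2$.

\medskip\noindent{\bf Part (i), the other rivals.}
Let $R=R_{z,z,0}$ with $|z|=1/10$. It is Markov to both $G_1$ and $G_2$. We claim that it is Markov to no other DAG $G$ with $df(G)\le19$.

Each entry of $W_c$ is non-zero and has the same sign for both values of $c$. It takes different values for the two, because $\omega_+e^{-1/10}>\omega_-e^{1/10}$. Call two variables \emph{linked} in a distribution if they are dependent given all its other variables. If the distribution is Markov to a DAG, every variable linked to a sink of that DAG is a parent of the sink.

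The factorizations by $G_1$ and $G_2$ show that the mean of $Y_i$ given all other variables is $(W_cx)_i$, and that of $X_i$ is $(W_c^Ty)_i$. So each $X$ is linked to each $Y$, and $C$ is linked to all four. No node of $G$ has four parents, since that would give $df(G)\ge20$. Hence $C$ is not a sink of $G$.

Suppose that one of $Y_1,Y_2$ is a sink. Its parents are then $C,X_1,X_2$. Deleting it leaves a DAG to which the margin of the other four variables is Markov. This margin is
$$
2^{-4}\{1+y(a_cx_1+b_cx_2)\},
$$
where $y$ is the value of the remaining variable $Y$ and $(a_c,b_c)$ is the corresponding row of $W_c$. All six pairs are linked in this margin:
\begin{itemize}
\item $Y$ is linked to the other three, as its conditional mean is $a_cx_1+b_cx_2$.
\item $X_1$ and $X_2$ are linked, as the $2\times2$ table $1+a_cx_1+b_cx_2$ has determinant $-4a_cb_c\ne0$.
\item $X_1$ and $C$ are linked. Indeed, $E(X_1|c,x_2,Y=1)=a_c/(1+b_cx_2)$, and the reciprocal of this, averaged over $x_2=\pm1$, is $1/a_c$, which depends on $c$. The same argument applies to $X_2$ and $C$.
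\end{itemize}
So a sink of the remaining DAG also has three parents. The two sinks contribute $16$ to $df(G)$. The other three nodes must therefore have no parents, and are independent. Since $Y$ is correlated with both $X_1$ and $X_2$, these three nodes are $C,X_1,X_2$, and $G=G_1$. If instead one of $X_1,X_2$ is a sink, the same argument with columns in place of rows gives $G=G_2$. This proves the claim.

For each of the finitely many other DAGs with $df(G)\le19$, the function $L(G|R_{u,v,t})$ is thus continuous and positive on the compact set $\{(z,z,0):|z|=1/10\}$. It is bounded below by a positive constant on a neighbourhood of that set. For large $M$ this neighbourhood contains the parameters of all $P^j$ and $Q^j$, and the constant exceeds $\delta_0/M^2$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{pro:three}}]
Exchanging $X_1$ and $X_2$ turns $P$ into $Q$ and $G_3$ into a DAG equivalent to $G_4$, so it is enough to treat $P$. Clearly $8P\ge\epsilon(1-\theta)\ge3\epsilon/4$.

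We have $df(G_3)=5$, and a DAG with $df\le5$ has no node with two parents. If in such a DAG node $1$ is adjacent to both $2$ and $3$, it is equivalent to $G_3$. Hence every rival $G$ implies, for some $j\in\{2,3\}$, that $X_1$ and $X_j$ are independent given $X_B$, where $B$ is empty or consists of the third node. The conditional mutual information is the least divergence from $P$ to a distribution with this independence. With Pinsker's inequality this gives
$$
L(G|P)\ge I_P(X_1;X_j|X_B)\ge\tfrac12E\{E(X_j|X_1,X_B)-E(X_j|X_B)\}^2 .
$$
In the four possible cases the last expectation equals
$$
\theta^2,\qquad\theta^2\{1-(1-\epsilon)^2\},\qquad(1-\epsilon)^2,\qquad(1-\epsilon)^2(1-\theta^2).
$$
Each is at least $\epsilon\theta^2$ when $\epsilon\le2/3$ and $\theta\le1/4$.
\end{proof}

The next lemma extends the examples to any larger number of nodes.

\begin{lem}\label{lem:pad}
Membership in $\mathcal P(\Gall,\gamma,\tau)$ is preserved when independent uniform variables are added as isolated nodes.
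\end{lem}

\begin{proof}
Let $k$ nodes be added to $(G_0,P)$. The bound on state probabilities is preserved. Let $G$ be a rival of the enlarged graph, and $G^\circ$ its subgraph on the original nodes. By \eqref{eq:loss}, the loss of $G$ equals $L(G^\circ|P)$. Also
$$
df(G^\circ)+k\le df(G)\le df(G_0)+k,
$$
and the first inequality is strict unless the added nodes are isolated in $G$. If $G^\circ\cong G_0$, they would have to be isolated, and $G$ would not be a rival. So $G^\circ$ is a rival of $G_0$, and the loss is at least $\gamma$.
\end{proof}

Theorem \ref{th:main} rests on two further lemmas. The first says that, within a window of width $\sqrt n$, the available-case tables can vary freely of one another. This is where the missing values are used.

\begin{lem}\label{lem:spread}
Let $\nu=\sum_{F\ne\emptyset}2^{|F|}=3^N-1$. For every $K$ there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$, $\min_xP(x)\ge2^{-N-1}$, and $(k_F)_{F\ne\emptyset}$ are integer arrays with $\|k_F-n\beta_FP_F\|_\infty\le K\sqrt n$, then under $P$
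$$
\Pr(T_F=k_F\text{ for all }F)\ge\delta n^{-\nu/2}.
$$
\end{lem}

\begin{proof}
Let $U_O(x_O)$ count the records whose observed set is exactly $O$ and whose values are $x_O$. Together with the number of empty records, these counts are multinomial on $\nu+1$ cells. The vector $p$ of cell probabilities $\pi_OP_O(x_O)$ is bounded below.

The table $T_F$ equals $U_F$ plus the margins on $F$ of all $U_O$ with $O\supsetneq F$. This linear map of $\mathbb Z^\nu$ is triangular with unit diagonal, so its inverse has integer entries. The event in the lemma therefore prescribes one integer vector $k$ of $\nu+1$ multinomial counts, with total $n$ and $\|k-np\|_\infty=O(\sqrt n)$. For large $n$ its entries are positive. By Stirling's formula its probability is at least a constant times $n^{-\nu/2}\exp\{-n\KL(k/n\|p)\}$, and
$$
n\KL(k/n\|p)\le\sum_a\frac{(k_a-np_a)^2}{np_a}=O(1).\qedhere
$$
\end{proof}

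The second lemma is the cancellation argument. It works with medians, so that no bound on the score is needed.

\begin{lem}\label{lem:cancel}
For every $K$ there are $\kappa>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $M$. Let $G,G'$ be DAGs, and let $P^1,\dots,P^M,Q^1,\dots,Q^M$ be distributions whose state probabilities are at least $2^{-N-1}$. Suppose that for each $F\in\mathcal F\equiv\mathcal F(G)\cup\mathcal F(G')$ there is a permutation $\sigma_F$ of $\{1,\dots,M\}$ with
$$
\|Q_F^j-P_F^{\sigma_F(j)}\|_\infty\le K/\sqrt n\qquad\text{for all }j.
$$
Then for every available-case score there is $j$ such that
$$
\Pr\nolimits_{P^j}\{S(G|D_n)\le S(G'|D_n)\}\ge\kappa
\quad\text{or}\quad
\Pr\nolimits_{Q^j}\{S(G|D_n)>S(G'|D_n)\}\ge\kappa .
$$
\end{lem}

\begin{proof}
By \eqref{eq:ac} there are functions $\psi_F$ with
$$
S(G|D_n)-S(G'|D_n)=\sum_{F\in\mathcal F}\psi_F(T_F).
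$$
For a distribution $P$ and non-empty $F\subseteq V$, let $\mathcal B_F(P)$ be the box of integer arrays that lie within $\sqrt n$ of $n\beta_FP_F$ in every cell. It has at least $(\sqrt n)^{2^{|F|}}$ elements. Take $\delta$ and $n_0$ from Lemma \ref{lem:spread} with $K+1$ in place of $K$, and put $\kappa=2^{-2^N}\delta$. By that lemma, all arrays in the boxes used below are possible tables.

For $F\in\mathcal F$ let $m_F^j$ be a median of $\psi_F$ under the uniform distribution on $\mathcal B_F(P^j)$. Since each $\sigma_F$ is a permutation,
\begin{equation}\label{eq:total}
\sum_{j=1}^M\sum_{F\in\mathcal F}m_F^j=\sum_{j=1}^M\sum_{F\in\mathcal F}m_F^{\sigma_F(j)} .
\end{equation}

Suppose the common value is at most zero. Then $\sum_Fm_F^j\le0$ for some $j$. Consider the event that $T_F\in\mathcal B_F(P^j)$ for all non-empty $F$, and $\psi_F(T_F)\le m_F^j$ for all $F\in\mathcal F$. It allows at least half of each box, hence at least $2^{-2^N}n^{\nu/2}$ values of $(T_F)_F$. By Lemma \ref{lem:spread}, its probability under $P^j$ is at least $\kappa$. On this event $S(G|D_n)\le S(G'|D_n)$.

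Suppose the common value in \eqref{eq:total} is positive. Then $\sum_Fm_F^{\sigma_F(j)}>0$ for some $j$. Consider the event that
$$
T_F\in\mathcal B_F(P^{\sigma_F(j)})\quad\text{and}\quad\psi_F(T_F)\ge m_F^{\sigma_F(j)}\qquad(F\in\mathcal F),
$$
and $T_F\in\mathcal B_F(Q^j)$ for the remaining $F$. It again allows at least $2^{-2^N}n^{\nu/2}$ values, all within $(K+1)\sqrt n$ of the means under $Q^j$. So its probability under $Q^j$ is at least $\kappa$. On this event $S(G|D_n)>S(G'|D_n)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:main}}]
\mbox{}

\noindent{\bf Part (i).}
The function $r\mapsto-r^2\log r^2$ has derivative bounded by $2$ in absolute value on $[0,1]$. Hence any two distributions on a finite set satisfy
$$
|H(\hat p)-H(p)|\le2\sum_x\big|\sqrt{\hat p(x)}-\sqrt{p(x)}\big| .
$$
If $\hat p$ is the empirical distribution of $k\ge1$ draws from a positive $p$, then
$$
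E\big(\sqrt{\hat p(x)}-\sqrt{p(x)}\big)^2\le E(\hat p(x)-p(x))^2/p(x)\le1/k .
$$
Given the observed sets, $\hat p_F$ and its margins are empirical distributions of $n_F$ draws, and $n_F/n\to_p\beta_F>0$. With \eqref{eq:loss} we obtain, uniformly in $P$,
$$
l(G|D_n)-l(G_0|D_n)=-L(G|P)+O_p(n^{-1/2}).
$$
Proposition \ref{pro:crit} applies with $a_n=n^{-1/2}$ and $b_n=\gamma_n$. This argument holds for any $N$ and any search space.

\medskip\noindent{\bf Part (ii).}
Take the networks of Proposition \ref{pro:circle} with $M=\lfloor(\delta_0\sqrt n/K)^{1/2}\rfloor$, and add $N-5$ isolated uniform nodes. For large $n$ we have $M\ge M_0$ and
$$
\frac K{\sqrt n}\le\frac{\delta_0}{M^2}\le\frac{4K}{\sqrt n}.
$$
By Proposition \ref{pro:circle}(i) and Lemma \ref{lem:pad}, all $2M$ networks belong to $\mathcal P(\Gall,K/\sqrt n,1/2)$. By Proposition \ref{pro:circle}(ii), Lemma \ref{lem:cancel} applies to $G_1$ and $G_2$ with $\sigma_F(j)=j-s_F$ modulo $M$ and with $4KK_0/\delta_0$ in place of $K$. For an added node any permutation will do.

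Thus either $S(G_1|D_n)\le S(G_2|D_n)$ has probability at least $\kappa$ under some $P^j$, or the opposite inequality has probability at least $\kappa$ under some $Q^j$. Since $G_1$ and $G_2$ are alone in their equivalence classes, the score errs in either event.

For the final statement, take $\lambda_n=(\gamma_n/\sqrt n)^{1/2}$ in (i) when $\sqrt n\,\gamma_n\to\infty$. Otherwise $\gamma_n\le K/\sqrt n$ for some $K$ and infinitely many $n$. For those $n$, the class $\mathcal P(\Gall,\gamma_n,\tau_n)$ contains the class in (ii).
\end{proof}

For Theorem \ref{th:dec} we need a perturbation bound for the loss. Write $\chi^2(R\|P)=\sum_x(R(x)-P(x))^2/P(x)$.

\begin{lem}\label{lem:stable}
If $P$ and $R$ are positive distributions with $R\le2P$, then for every DAG $G$,
$$
L(G|R)\le2L(G|P)+2\chi^2(R\|P).
$$
\end{lem}

\begin{proof}
Put $R'=2P-R$, which is a distribution. Expanding the logarithms gives
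$$
\KL(R\|P_G)+\KL(R'\|P_G)=2\KL(P\|P_G)+\KL(R\|P)+\KL(R'\|P).
$$
The left-hand side is at least $L(G|R)$. Each of the last two terms is at most $\chi^2(R\|P)=\chi^2(R'\|P)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:dec}}]
Put $\zeta_n=\gamma_n\max\{\sqrt n,n\tau_n\}$.

\medskip\noindent{\bf Sufficiency.}
Let $\zeta_n\to\infty$. For those $n$ with $\sqrt n\,\gamma_n\ge\sqrt{\zeta_n}$, use NAL as in Theorem \ref{th:main}(i). For the other $n$, once $\zeta_n>1$, we have $n\tau_n\gamma_n=\zeta_n$ and $\sqrt n\,\tau_n>\sqrt{\zeta_n}$. Along these we use the moment score.

Let $\tilde P=\tilde p_V$. Each $\hat\mu_F$ is an average of $n_F$ independent signs with the correct mean, so $\|\tilde P-P\|_\infty=O_p(n^{-1/2})$ uniformly. Because $\sqrt n\,\tau_n\to\infty$, we have $P/2\le\tilde P\le2P$ with probability tending to one. On this event $\chi^2(\tilde P\|P)$ and $\chi^2(P\|\tilde P)$ are $O_p(1/(n\tau_n))$. Let $\Lambda$ be the unpenalized part of \eqref{eq:moment}. By \eqref{eq:loss} and Lemma \ref{lem:stable}, used in both directions,
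\begin{align*}
\Lambda(G)-\Lambda(G_0)&=L(G_0|\tilde P)-L(G|\tilde P)\\
&\le2\chi^2(\tilde P\|P)-\tfrac12L(G|P)+\chi^2(P\|\tilde P).
\end{align*}
Proposition \ref{pro:crit} applies with $a_n=1/(n\tau_n)$, $b_n=\gamma_n/2$ and $\lambda_n=\sqrt{a_nb_n}$.

\medskip\noindent{\bf Necessity.}
Suppose $\zeta_n\le K$ for infinitely many $n$, and consider large $n$ among these. In \eqref{eq:three} take
$$
\epsilon=\max\{4\tau_n/3,\ 32K/\sqrt n\},\qquad\theta=\sqrt{2\gamma_n/\epsilon}.
$$
Then $\epsilon\le2/3$, $\theta\le1/4$, and
\begin{equation}\label{eq:small}
(\epsilon\theta)^2=2\gamma_n\epsilon\le\max\{8K/3,\ 64K^2\}/n .
\end{equation}
Add $N-3$ isolated uniform nodes. By Proposition \ref{pro:three} and Lemma \ref{lem:pad}, both $(G_3,P)$ and $(G_4,Q)$ belong to $\mathcal P(\mathcal G,\gamma_n,\tau_n)$ for either search space $\mathcal G$. We couple a sample from $P$ with a sample from $Q$.

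Let $\xi$ consist of all the observed sets and all observed values except those of $X_3$. It has the same law under $P$ and $Q$, and we take it to be common to the two samples. For $a,b\in\{+,-,*\}$, with $*$ meaning missing, let $m_{ab}$ be the number of records in which $X_3$ is observed and $(X_1,X_2)$ is recorded as $(a,b)$. Let $k_{ab}$ and $k'_{ab}$ count those with $X_3=1$ in the first and second sample.

A DAG equivalent to $G_3$ or $G_4$ has no family with more than two nodes. Its score in the first sample is therefore a function of $\xi$ and of the row and column sums of the $3\times3$ array $k$. Its score in the second is the same function of $\xi$ and $k'$.

Given $\xi$, the entries of each array are independent binomials with success probabilities in $[3/8,5/8]$. The probabilities for $k_{ab}$ and $k'_{ab}$ differ by $\theta$ in the cells $(+,-)$ and $(-,+)$, and by at most $\epsilon\theta$ in the others. Since $E(m_{+-}+m_{-+})\le n\epsilon/2$, there is $\delta>0$ such that, with probability at least $1/2$,
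$$
m_{+-}+m_{-+}\le2n\epsilon\quad\text{and}\quad m_{ab}\ge\delta n\text{ in the five cells containing a }*.
$$
Fix such a $\xi$. By \eqref{eq:small}, the conditional means of $k_{ab}$ and $k'_{ab}$ differ by $O(\sqrt n)$ in every cell.

Draw the four cells without a $*$ independently in the two samples, and let $d_{ab}=k_{ab}-k'_{ab}$. Each difference has variance at most $n/2$. By Chebyshev's inequality, with probability at least $1/2$ all four are within $2\sqrt n$ of their means, and so are $O(\sqrt n)$. Extend $d$ to an integer array with zero row and column sums by
$$
d_{a*}=-d_{a+}-d_{a-},\qquad d_{*b}=-d_{+b}-d_{-b},\qquad d_{**}=\sum_{a,b\ne*}d_{ab}.
$$
These entries are also $O(\sqrt n)$. In each of the five remaining cells, Stirling's formula shows that the laws of $k_{ab}$ and of $k'_{ab}+d_{ab}$ both give mass at least $\delta'/\sqrt n$ to every integer within $\sqrt n$ of the mean of $k_{ab}$. Here $\delta'>0$ depends only on $K$, $N$ and $\pi$. The two variables can therefore be coupled to agree with probability at least $\delta'$. We do so independently in the five cells, and in all other cases complete the samples independently.

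With probability at least $(\delta')^5/4$, the arrays $k$ and $k'$ have the same row and column sums. Every DAG equivalent to $G_3$ or $G_4$ then has the same score in both samples, so the score errs on at least one of them. Its worst-case error probability is at least $(\delta')^5/8$ for infinitely many $n$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{th:order}}]
Necessity follows from Theorem \ref{th:dec}, because available-case scores are decomposable.

For sufficiency, let $G\in\Gord$ and let $\Delta_i(G)$ be the quantity $\Delta$ of Proposition \ref{pro:margin} for node $i$ and $A=Pa_i$. By the chain rule, $L(G|P)$ is the sum over $i$ of the expected divergence between the laws of $X_i$ given $X_J$ and given $X_A$. That divergence is at most the corresponding $\chi^2$ distance, $(f_J-f_A)^2/(1-f_A^2)$, and $1-f_A^2\ge2p_*$. Hence
$$
L(G|P)\le\frac1{2p_*}\sum_{i=1}^N\Delta_i(G)^2,
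$$
and every rival has $\sum_i\Delta_i(G)\ge\sqrt{2p_*\gamma_n}$. For $G_0$ all the $\Delta_i$ vanish.

Let $\Lambda$ be the unpenalized part of \eqref{eq:resid}. Uniformly in $P$ we have $\hat p_F=P_F+O_p(n^{-1/2})$, so all entries of all $\hat p_F$ are at least $p_*/2$ with probability tending to one. Proposition \ref{pro:margin} then gives
$$
\Lambda(G)-\Lambda(G_0)\le-\eta^N\sum_{i=1}^N\Delta_i(G)+O_p(n^{-1/2}).
$$
Proposition \ref{pro:crit}, with $a_n=n^{-1/2}$ and $b_n=\eta^N\sqrt{2p_*\gamma_n}$, completes the proof.
\end{proof}

\end{document}
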